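# TIME-UNIFORM APPROXIMATION OF HIGH-DIMENSIONAL FILTERS WITH ACCURATE GAUSSIAN OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accurate observations are known to permit time-uniform approximation of the discrete-time filter of a nonergodic signal, but the resulting cost bounds are at least exponential in the dimension $d$. In this paper we obtain a polynomial bound. The signal has standard Gaussian noise and an arbitrary drift with Lipschitz constant at most $\alpha$, where $\alpha\ge1$, and it is observed in full in isotropic Gaussian noise. Let $L=\log(2d/\delta)$. If the observation noise level is at most $c/(\alpha L^2)$, then one can sample from the filter with expected total variation error at most $\delta$, uniformly on an infinite-time interval, using $O(d^2L^8)$ drift evaluations and $O(d^3L^8)$ other operations per observation. The memory is $\exp(O(L^2))$. The bound holds at all times if the initial state is known, and after $\exp(O(L^2))$ steps for any unknown initial distribution. The main step is a clipped cumulant filter which recovers the exact filter, to accuracy $\delta$, from the last $O(L)$ observations.

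*Keywords:* Discrete-time filter; uniform approximation; curse of dimensionality; cumulant; Poincaré inequality

2020 Mathematics Subject Classification: Primary 93E11; Secondary 60G35; 65C05; 65Y20

## 1. Introduction

We consider a *signal process* $X$ and an *observation process* $Y$ in $\mathbb R^d$, given for $i>0$ by

$$X_i:=f_i(X_{i-1})+W_i,\qquad Y_i:=X_i+\sigma_iV_i. \tag{1.1}$$

The *filter* is the conditional law $\pi_i:=\mathcal L(X_i\mid Y_{1:i})$, where $Y_{1:i}:=(Y_1,\dots,Y_i)$. By a filter approximation we mean an algorithm which, after reading $Y_i$, returns a random point $\hat X_i$. Its auxiliary random numbers are independent of $(X,Y)$, and independent copies of it yield a particle approximation of $\pi_i$. The approximation is *uniform* with error $\delta$ if

$$\sup_{i>0}\mathrm E\|\mathcal L(\hat X_i\mid Y_{1:i})-\pi_i\|_{\rm TV}\le\delta. \tag{1.2}$$

We ask how much computation per observation ensures (1.2) when $d$ is large.

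Uniform convergence of interacting particle filters was proved for mixing signals in [7]. Time averages and asymptotic variances have been controlled under weaker conditions in [8], [21], and [22]. For nonergodic signals, truncated filters were introduced in [14] and [15]. Heine and Crisan [10] used them to show that sufficiently accurate observations allow uniform approximation at a deterministic cost per step. Their argument rests on a minorisation of the signal kernel on a ball that carries the filter. In (1.1), with $\sigma_i=\sigma$, the minorisation constant can be exponentially small in $\sigma^2d$. This reflects a real obstacle: even for linear models and the optimal importance distribution, importance sampling needs a sample size exponential in $\sigma^2d$ (see [1] and [20]). Nor does small noise make the problem trivial. Already for $f_i=0$, the law $\mathcal N(Y_i,\sigma^2I)$ is asymptotically singular with respect to $\pi_i$ when $\sigma^2d\to\infty$.

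The exponential cost has been avoided under structural assumptions. Local marginals of weakly interacting lattice models are approximated uniformly in time and dimension in [18]. Tempering has polynomial cost for product targets [3] and, combined with a lag, for filters that factorise outside a fixed number of coordinates [19]. For full observations with small noise, the ensemble Kalman–Bucy filter is a stable and accurate estimator of the signal [23], but this does not give (1.2).

The main results of this paper are Theorem 3.1 and Theorem 5.1. They are proved under the following assumptions.

(A1) The variables $X_0,W_1,V_1,W_2,V_2,\dots$ are independent, and $W_i$ and $V_i$ are standard Gaussian.

(A2) There exists $\alpha\ge1$ such that every $f_i$ is $\alpha$-Lipschitz in the Euclidean norm.

(A3) There exists $\sigma$ such that $0<\sigma_i\le\sigma$ for all $i$.

No ergodicity, locality, log-concavity, or further smoothness is assumed. Put $L:=\log(2d/\delta)$. Theorem 5.1 states that, if $\alpha\sigma\le cL^{-2}$ and $X_0$ is a known point, then (1.2) is attained with $O(d^2L^8)$ drift evaluations and $O(d^3L^8)$ other operations in every time step, and with memory $\exp(O(L^2))$. For an unknown initial distribution the same holds after a delay of $\exp(O(L^2))$. We know of no earlier time-uniform bound for general Lipschitz drifts whose cost is polynomial in $d$ at an inverse polylogarithmic noise level. Costs are counted in real arithmetic. Elementary functions, memory accesses, and uniform or Gaussian random numbers have unit cost, and a symmetric $d\times d$ eigendecomposition costs $O(d^3)$.

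The central difficulty is the infinite horizon. Our polynomial sampling estimates hold for data that are typical of the law which the algorithm currently holds. Sooner or later they fail. Restarting from the point $Y_i$ leaves a mismatch of relative entropy as large as $\alpha^2\sigma^2d/2$, so estimates for typical data say nothing about what happens next. Theorem 3.1 supplies the missing recovery. If $\alpha\sigma\le c/L$, it reconstructs $\pi_i$ from the last $O(L)$ observations at cost $\exp(O(L^2))$, whatever happened before them.

As in [10], [14], and [15], we pass through a truncated filter, but we truncate the singular values of the cumulant tensors instead of the state space. The resulting recursion is a contraction from arbitrary initial values, and its output always satisfies a Poincaré inequality. Moment closures go back to [13]; for cumulant hierarchies with small signal noise, see [12]. Our sampler combines the rolling window of [17] with tempering as in [3] and [19]. Its analysis uses stochastic localisation [9], [5] to obtain a weak Poincaré inequality, in the manner of [11].

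This paper is organised as follows. Section 2 contains estimates for measures satisfying a Poincaré inequality. In Section 3 we construct and analyse the clipped filter. In Section 4 we show how to extend a sample by one observation. The two procedures are combined in Section 5, and Section 6 discusses the limitations of the result.

## 2. Conditioning under a Poincaré inequality

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix, or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. A tensor of order $j$ is also regarded as a $d^{j-1}\times d$ matrix, with columns indexed by its last index. The standard Gaussian density is $\gamma$, and $\|\mu-\nu\|_{\rm TV}:=\sup_A|\mu(A)-\nu(A)|$.

A law $\mu$ has *Poincaré constant* $\tau^2$ if $\operatorname{Var}_\mu\varphi\le\tau^2\mu(\|\nabla\varphi\|^2)$ for all smooth $\varphi$. We use the following standard facts (see [2, Chapter 4]). An $\alpha$-Lipschitz image of $\mu$ has Poincaré constant $\alpha^2\tau^2$, and every 1-Lipschitz $\varphi$ satisfies

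$$\|\varphi-\mu\varphi\|_p\le Cp\tau,\qquad p\ge1. \tag{2.1}$$

We call $\mu$ *$\tau$-regular* if it also has a positive continuous density. The Poincaré inequality then extends to $W^{1,2}(\mu)$ by cut-off and mollification.

The first lemma shows that, on a prescribed finite-dimensional space of functions, the inequality nearly survives a weak observation. Its proof is a decay estimate in the spirit of Combes and Thomas [6], with the Hermite degree in the role of distance.

**Lemma 2.1.** *Let $X$ have a $\tau$-regular law $\mu$, and let $Z:=F(X)+W$, where $F$ is $\alpha$-Lipschitz and $W$ is standard Gaussian and independent of $X$. Let the integer $m\ge1$ and the number $\beta$ satisfy $\alpha\tau\sqrt m\le\beta\le1/8$. Let $g$ be a vector-valued, locally Lipschitz function with $g,\nabla g\in L^2(\mu)$. Then there exists $\zeta=\zeta(Z)\ge0$ with $\mathrm E\zeta\le4^{-m}\mu(\|g\|^2)$ such that, almost surely, for all vectors $\theta$,*

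$$\operatorname{Var}(\theta\cdot g(X)\mid Z)\le\frac{\tau^2}{1-5\beta}\,\mathrm E[\|\nabla(\theta\cdot g)(X)\|^2\mid Z]+\zeta\|\theta\|^2. \tag{2.2}$$

*Proof.* We work in $L^2$ of the law of $(X,Z)$. Let $D:=\tau\nabla_x$ be the distributional gradient at fixed $z$, on its maximal domain. It is closed and densely defined, and its kernel consists of the functions of $z$. Put $H:=D^*D$ and $\lambda:=1-5\beta$, and let $R$ be the spectral projection of $H$ on $(0,\lambda]$. For $\varphi\in\operatorname{dom}D$,

$$\mathrm E\operatorname{Var}(\varphi\mid Z)\le\lambda^{-1}\|D\varphi\|_2^2+\|R\varphi\|_2^2.$$

Multiplication by an indicator $\mathbf 1_A(z)$ commutes with $D$, and hence with $R$. Taking $\varphi=\mathbf 1_A(z)\,\theta\cdot g(x)$ gives (2.2) with $\zeta:=\mathrm E[\|Rg\|^2\mid Z]$, first for rational $\theta$ and then for all $\theta$. It remains to bound $R$ on functions of $x$.

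Expand $\varphi(x,F(x)+w)=\sum_a\varphi_a(x)h_a(w)$ in orthonormal Hermite polynomials, and let $P_r$ be the projection on $|a|\le r$. We have $\varphi_a(x)=\int\varphi(x,z)(h_a\gamma)(z-F(x))\,\mathrm dz$. For $\varphi\in\operatorname{dom}D$, weak differentiation, justified by a cut-off in $z$, gives

$$\tau\nabla\varphi_a=(D\varphi)_a+\tau\sum_l\sqrt{a_l+1}\,\varphi_{a+e_l}\nabla F_l.$$

Hence $\varphi_a\in W^{1,2}(\mu)$, and $P_r$ preserves $\operatorname{dom}D$. On the range of $P_r$ we have $D=\tilde D-B$, where $\tilde D$ applies $\tau\nabla$ to the coefficients $\varphi_a$ and $B\varphi:=\tau\sum_l(\partial_{w_l}\varphi)\nabla F_l$. Moreover,

$$DP_r\varphi=P_rD\varphi+B(P_{r+1}-P_r)\varphi,\qquad\|BP_m\|_{\rm op}\le\alpha\tau\sqrt m\le\beta. \tag{2.3}$$

Fix $r<m$. Polynomials in $z$ of degree at most $r$ lie in $\operatorname{ran}P_r\cap\ker D$. Let $\mathcal V$ consist of the elements of $\operatorname{ran}P_r\cap\operatorname{dom}D$ that are orthogonal to them. The map $q\mapsto\mathrm Eq(F(X)+\cdot)$ preserves leading terms, so it is a bijection of the polynomials of degree at most $r$. Given $\psi\in\mathcal V$, we can therefore choose such a $q$ for which every Hermite coefficient of $\psi-q(z)$ has $\mu$-mean zero. By the Poincaré inequality,

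$$\|\psi-q\|_2\le\|\tilde D(\psi-q)\|_2\le\|D\psi\|_2+\beta\|\psi-q\|_2.$$

Thus $\|\psi\|_2\le\|\psi-q\|_2\le\|D\psi\|_2/(1-\beta)$, and $\mathcal V$ is a Hilbert space under $\|D\cdot\|_2$.

Let $\rho_r:=\|P_rR\|_{\rm op}$. Take a unit vector $\varphi\in\operatorname{ran}R$. Since $\varphi\perp\ker D$, we have $\chi:=P_r\varphi\in\mathcal V$. The Riesz theorem gives $\psi\in\mathcal V$ with $\langle D\psi,D\cdot\rangle=\langle\chi,\cdot\rangle$ on $\mathcal V$, and

$$\|D\psi\|_2\le\frac{\|\chi\|_2}{1-\beta},\qquad\|\psi\|_2\le\frac{\|\chi\|_2}{(1-\beta)^2}.$$

Because $D\psi\in\operatorname{ran}P_r$, (2.3) yields

$$\|\chi\|_2^2=\langle\psi,P_rH\varphi\rangle+\langle D\psi,B(P_{r+1}-P_r)\varphi\rangle.$$

Now $H\varphi\in\operatorname{ran}R$ and $\|H\varphi\|_2\le\lambda\le(1-\beta)^2(1-3\beta)$. It follows that

$$\rho_r\le(1-3\beta)\rho_r+\frac{\beta}{1-\beta}\rho_{r+1},$$

and so $\rho_r\le\rho_{r+1}/2$. Hence $\|RP_0\|_{\rm op}=\rho_0\le2^{-m}$. $\square$

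**Lemma 2.2.** *In Lemma 2.1, let $X$ instead have an absolutely continuous law $\pi$, and put $\Delta:=\|\pi-\mu\|_{\rm TV}$ and $\Theta^4:=(\pi+\mu)(\|g\|^4+\tau^4\|\nabla g\|_{\rm op}^4)<\infty$. Then (2.2) holds with $\mathrm E\zeta\le C\Theta^2(4^{-m}+\Delta^{1/4})$.*

*Proof.* We may assume that $\Delta>0$. Let $\pi^z(\mathrm dx):=\gamma(z-F(x))\pi(\mathrm dx)$. The smallest valid $\zeta=\zeta_\pi$ is given by

$$\pi^z(1)\zeta_\pi(z)=\sup_{\|\theta\|\le1}\inf_{y\in\mathbb R}\pi^z\Big((\theta\cdot g-y)^2-\frac{\tau^2}{1-5\beta}\|\nabla(\theta\cdot g)\|^2\Big).$$

Define $\mu^z$ and $\zeta_\mu$ likewise, and put $\bar g(z):=\mu^z(g)/\mu^z(1)$. On the set $A:=\{\|\bar g\|^2\le\Theta^2\Delta^{-1/2}\}$, the choice $y=\theta\cdot\bar g(z)$ gives

$$\pi^z(1)\zeta_\pi\le\mu^z(1)\zeta_\mu+C\,|\pi^z-\mu^z|\big(\|g\|^2+\tau^2\|\nabla g\|^2_{\rm op}+\Theta^2\Delta^{-1/2}\big).$$

The integral of the right-hand side over $z$ is at most $C\Theta^2(4^{-m}+\Delta^{1/2})$. Outside $A$, use $\zeta_\pi\le\mathrm E[\|g(X)\|^2\mid Z]$, the bound $\mathrm P(Z\notin A)\le\Delta^{1/2}+\Delta$, and the Cauchy–Schwarz inequality. $\square$

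For a random vector $\xi$ with an exponential moment, let $\kappa_j(\xi)$ be its $j$th cumulant tensor. Its Appell polynomials are the symmetric tensors $A_j(x)$ defined by

$$\frac{e^{\theta\cdot x}}{\mathrm Ee^{\theta\cdot\xi}}=\sum_{j\ge0}\frac{\langle A_j(x),\theta^{\otimes j}\rangle}{j!}.$$

Comparison of coefficients gives the classical identities, for $j\ge1$ and symmetric $T$,

$$\mathrm EA_j(\xi)=0,\qquad\partial_l\langle A_j,T\rangle=j\langle A_{j-1},Te_l\rangle,\qquad\kappa_{j+1}(\xi)=\mathrm E[A_j(\xi)\otimes\xi].$$

Put $a_j:=\sup_{\|T\|\le1}\|\langle A_j(\xi),T\rangle\|_2$, so that $a_0=1$. Since $\sum_l\|Te_l\|^2=\|T\|^2$, we obtain

$$\mathrm E\|\nabla\langle A_j,T\rangle(\xi)\|^2\le j^2a_{j-1}^2\|T\|^2,\qquad\|\kappa_{j+1}(\xi)\|_{\rm op}\le a_1a_j. \tag{2.4}$$

For a fixed $n$, we write $\kappa(\xi):=(\kappa_1(\xi),\dots,\kappa_n(\xi))$. This is an element of the Euclidean space $\mathbb H:=\bigoplus_{j=1}^n(\mathbb R^d)^{\otimes j}$.

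**Lemma 2.3.** *If $(1-s)\xi+s\xi'$ has Poincaré constant $(2n)^{-2}$ for every $s\in[0,1]$, then $\|\kappa(\xi)-\kappa(\xi')\|\le2\|\xi-\xi'\|_2$.*

*Proof.* Let $\eta:=\xi'-\xi$ and $\xi_s:=\xi+s\eta$, and let $A_j$ and $a_j$ refer to $\xi_s$. By (2.4) and induction, $a_j\le j!(2n)^{-j}$. Differentiating $\log\mathrm Ee^{\theta\cdot\xi_s}$ shows that $\partial_s\kappa_j(\xi_s)$ is the symmetrisation of $j\,\mathrm E[A_{j-1}(\xi_s)\otimes\eta]$. For each coordinate, $\|\mathrm E[A_{j-1}(\xi_s)\eta_l]\|\le a_{j-1}\|\eta_l\|_2$. Hence

$$\|\partial_s\kappa_j(\xi_s)\|\le j!(2n)^{1-j}\|\eta\|_2\le2^{1-j}\|\eta\|_2,\qquad j\le n.$$

Sum over $j$ and integrate over $s$. $\square$

## 3. Uniform approximation by clipped cumulants

We call an integer $n$ *admissible* if

$$C_0\log(2d)\le n\le\frac1{16\alpha\sigma},$$

where $C_0$ is a sufficiently large absolute constant. Fix such an $n$. Each of the finitely many factors $(dn)^{Cn}$ below is then at most $2^{n^2/10}$. Put $\tau_i:=(1+\sigma_i)\sigma_i$, so that $\alpha\tau_in\le1/8$.

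We first embed each time step in a Brownian path. Let $t_*:=1/(1+\sigma_i^2)$. Join the values $0$, $t_*Y_i$, $X_i$ at times $0$, $t_*$, $1$ by independent Brownian bridges, and call the result $Z^i$. A computation of covariances shows that

$$Z^i_t=tf_i(X_{i-1})+B_t,$$

where $B$ is a Brownian motion independent of the earlier steps. Let $M:=4^n$. Divide each of $[0,t_*]$ and $[t_*,1]$ into $M$ equal parts, giving a grid $t_0<\dots<t_{2M}$ with steps $h_m:=t_m-t_{m-1}$. In this section, laws of paths refer to their values on the grid. The *first half* $O_i:=(Z^i_{t_m})_{m\le M}$ can be simulated from $Y_i$ and carries no further information about $X$.

For a tensor $u_j$ of order $j\ge2$, let $[u_j]$ be obtained by reducing to

$$b_j:=(j-1)!\,(2n)^{-j}$$

all singular values that exceed $b_j$. This is the Euclidean projection on an operator norm ball, so it is 1-Lipschitz. For $u\in\mathbb H$, put $u_{n+1}:=0$, and define a linear map $S(u)\colon\mathbb R^d\to\mathbb H$ and a vector $Q(u)\in\mathbb H$ by

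$$(S(u)y)_j:=[u_{j+1}]y,\qquad Q(u)_j:=-\frac12\sum_{\varnothing\ne A\subsetneq\{1,\dots,j\}}[u_{|A|+1}]\,[u_{j-|A|+1}]^\top.$$

In the term indexed by $A$, the row indices occupy the positions in $A$ and the column indices occupy the remaining positions. Since $b_{r+1}\le\binom nr b_{r+1}\le2^{-r}/(2n)$ for $1\le r\le n$, we have

$$\|Q(u)_j-Q(v)_j\|\le\frac1{2n}\sum_{r=1}^{j-1}2^{-r}\|[u_{j-r+1}]-[v_{j-r+1}]\|.$$

With Young's inequality, it follows that, for all $u,v\in\mathbb H$,

$$\|S(u)\|_{\rm op}\le1,\quad\|Q(u)\|\le\sqrt d,\quad\|S(u)-S(v)\|\le\|u-v\|,\quad\|Q(u)-Q(v)\|\le\|u-v\|. \tag{3.1}$$

A path $z$ with increments $\Delta z_m$ drives the recursion

$$u^m:=u^{m-1}+S(u^{m-1})(\Delta z_m-h_mu_1^{m-1})+h_mQ(u^{m-1}),\qquad u^0:=u. \tag{3.2}$$

Let $G_i(u)$ be the law of the path started at $0$ and generated by $\Delta z_m=h_mu_1^{m-1}+I_m$, where the $I_m\sim\mathcal N(0,h_mI)$ are independent. Its density with respect to Brownian motion is

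$$\mathcal E_u(z):=\exp\sum_{m=1}^{2M}\Big(u_1^{m-1}\cdot\Delta z_m-\frac{h_m}2\|u_1^{m-1}\|^2\Big).$$

Let $\pi_i[u,o]$ be the law of the endpoint under $G_i(u)$ given that the first half is $o$. To sample from it, run (3.2) along $o$ and then generate the second half. Finally, let $T_i(u,o):=\kappa(f_{i+1}(X'))$, where $X'\sim\pi_i[u,o]$.

In the next lemma, $u$ and $v$ need not be the cumulants of any law.

**Lemma 3.1.** *For all $u,v\in\mathbb H$,*

(i) $\|G_i(u)-G_i(v)\|_{\rm TV}\le7\|u-v\|$;

(ii) *$\pi_i[u,o]$ is $\tau_i$-regular for every $o$;*

(iii) *if $O$ is the first half of a path with law $G_i(u)$, then $\|T_i(u,O)-T_i(v,O)\|_2\le\frac14\|u-v\|$.*

*Proof.* Let $e^m:=v^m-u^m$. If both recursions receive the increment $h_mu_1^{m-1}+I_m$, then, omitting the superscript $m-1$,

$$e^m=e+(S(v)-S(u))I_m-h_mS(v)e_1+h_m(Q(v)-Q(u)).$$

If instead each generates its own increment from the same $I_m$, the term $h_mS(v)e_1$ is absent. In both cases, (3.1) gives

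$$\mathrm E[\|e^m\|^2\mid I_{1:m-1}]\le((1+2h_m)^2+h_m)\|e^{m-1}\|^2\le e^{5h_m}\|e^{m-1}\|^2. \tag{3.3}$$

Using common increments throughout, the relative entropy of $G_i(u)$ with respect to $G_i(v)$ equals $\frac12\sum_mh_m\mathrm E\|e_1^{m-1}\|^2\le\frac12e^5\|u-v\|^2$. Pinsker's inequality proves (i).

For (ii) we use a martingale argument of the type in [4]. Given $o$, the endpoint $X'$ is a locally Lipschitz function of $I_{M+1:2M}$, with polynomially bounded gradient. Adding $y$ to $I_m$ moves the path by $y$ and moves $u^m$ by at most $\|y\|$. By (3.3), the change in $X'$ has conditional $L^2$ norm, given the noise up to step $m$, at most

$$(1+e^{5/2}(1-t_*))\|y\|\le(1+\sigma_i)\|y\|.$$

By Fatou's lemma, the same bound holds for the directional derivative. Let $\mathrm E_m$ denote the corresponding conditional expectation. For smooth $\varphi$ with bounded gradient, the Cauchy–Schwarz inequality gives

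$$\|\nabla_{I_m}\mathrm E_m\varphi(X')\|^2\le(1+\sigma_i)^2\,\mathrm E_m\|\nabla\varphi(X')\|^2.$$

Apply the Gaussian Poincaré inequality to each martingale increment and sum. Since $1-t_*\le\sigma_i^2$, we obtain $\operatorname{Var}\varphi(X')\le\tau_i^2\,\mathrm E\|\nabla\varphi(X')\|^2$. The independent summand $I_{2M}$ makes the density positive and continuous, which proves (ii).

For (iii), run both recursions along $O$, and generate their second halves from common noise, with endpoints $X'$ and $X''$. By the preceding argument, given $O$, the pair $(X',X'')$ has Poincaré constant $2\tau_i^2$. Each $(1-s)f_{i+1}(X')+sf_{i+1}(X'')$ is an $\alpha$-Lipschitz image of this pair, so Lemma 2.3 applies conditionally on $O$. Together with (3.3), it gives

$$\|T_i(u,O)-T_i(v,O)\|_2\le2\alpha\|X'-X''\|_2\le2e^{5/2}\alpha\sigma_i^2\|u-v\|\le\tfrac14\|u-v\|.\qquad\square$$

We next show that clipping has almost no effect when the recursion starts from the correct cumulants.

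**Lemma 3.2.** *Let $X'$ be constant or have a $\tau_{i-1}$-regular law, let $\xi:=f_i(X')$, and let $Z_t:=t\xi+B_t$, where $B$ is an independent Brownian motion. Then*

$$\|\mathcal L(Z)-G_i(\kappa(\xi))\|_{\rm TV}\le C\sqrt d\,2^{-n}.$$

*Proof.* If $\xi$ is constant, the two laws coincide. Otherwise, let $\Phi(t,z):=\log\mathrm E\exp(z\cdot\xi-t\|\xi\|^2/2)$. The cumulants of $\xi$ given $(Z_s)_{s\le t}$, or equivalently given $Z_t$, are $\kappa_j(t)=\nabla_z^j\Phi(t,Z_t)$. The innovation $\tilde B_t:=Z_t-\int_0^t\kappa_1(s)\,\mathrm ds$ is a Brownian motion. Since $\partial_t\Phi=-\frac12(\Delta\Phi+\|\nabla\Phi\|^2)$, Itô's formula and the Leibniz rule give

$$\mathrm d\kappa_j=\kappa_{j+1}\,\mathrm d\tilde B-\frac12\sum_{\varnothing\ne A\subsetneq\{1,\dots,j\}}\kappa_{|A|+1}\kappa_{j-|A|+1}^\top\,\mathrm dt.$$

For $\kappa(t):=(\kappa_j(t))_{j\le n}$, write this as

$$\mathrm d\kappa=(S(\kappa)+r_t)\,\mathrm d\tilde B+(Q(\kappa)+r_t')\,\mathrm dt. \tag{3.4}$$

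On the event $\Omega_t:=\{\|\kappa_j(t)\|_{\rm op}\le b_j,\ 2\le j\le n+1\}$, we have $r_t'=0$ and $\|r_t\|=\|\kappa_{n+1}(t)\|\le\sqrt d\,2^{-n}$.

To treat the complement, put $\bar\xi:=\xi-\mathrm E\xi$. By (2.1), $\|\bar\xi\|_p\le Cp\sqrt d$. A cumulant of order $j\ge2$ is a sum of at most $j^j$ products of moments of $\bar\xi$, of total order $j$, with coefficients at most $j^j$. The same holds for the $j$th derivative at zero of the reciprocal of the moment generating function of $\bar\xi$. Applying this to the conditional law, and using Hölder's inequality, we obtain two crude bounds. First,

$$\|r_t\|_4+\|r_t'\|_4\le(dn)^{Cn}.$$

Second, let $A_j$ be the Appell polynomials of the conditional law. For $j\le n$ and $\|T\|\le1$, the coefficient vector of $\langle A_j(\xi),T\rangle$ with respect to $g(X'):=(\bar\xi^{\otimes r})_{1\le r\le n}$ has norm at most a random variable $\Gamma$ with $\|\Gamma\|_2\le(dn)^{Cn}$.

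Apply Lemma 2.1 to this $g$, with $F=\sqrt t f_i$, $m=n^2$, and $\beta=1/8$. By (2.4), the conditional quantities $a_j$ satisfy

$$a_j^2\le\frac12\Big(\frac j{2n}\Big)^2a_{j-1}^2+\zeta\Gamma^2,\qquad\mathrm E\zeta\le(dn)^{Cn}4^{-n^2}.$$

If $\zeta\Gamma^2\le\frac12(2n)^{-2n}$, induction gives $a_j\le j!(2n)^{-j}$ for $j\le n$, and then $\Omega_t$ holds by (2.4). Markov's inequality for $\sqrt\zeta\,\Gamma$ yields $\mathrm P(\Omega_t^c)\le(dn)^{Cn}2^{-n^2}$. Consequently,

$$\mathrm E\|r_t\|^2+\mathrm E\|r_t'\|^2\le Cd\,4^{-n}. \tag{3.5}$$

Now run (3.2) along $Z$ from $\kappa(\xi)$, and put $u(t):=u^{m-1}$ on $[t_{m-1},t_m)$. Then

$$u^m-\kappa(t_m)=\int_0^{t_m}(S(u)-S(\kappa)-r)\,\mathrm d\tilde B+\int_0^{t_m}\big(S(u)(\kappa_1-u_1)+Q(u)-Q(\kappa)-r'\big)\mathrm dt.$$

By (3.1), (3.4), and (3.5), the mean square change of $\kappa$ within a grid interval is at most $Cd/M$. Hence $y(t):=\mathrm E\|u(t)-\kappa(t)\|^2$ satisfies $y(t)\le Cd\,4^{-n}+C\int_0^ty$, and so $y\le Cd\,4^{-n}$.

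Finally, the log-density of $\mathcal L(Z)$ with respect to Brownian motion is $\Phi(1,Z_1)=\int\kappa_1\cdot\mathrm dZ-\frac12\int\|\kappa_1\|^2\mathrm dt$. Its relative entropy with respect to $G_i(\kappa(\xi))$ is therefore $\frac12\int_0^1\mathrm E\|\kappa_1-u_1\|^2\mathrm dt$. Pinsker's inequality completes the proof. $\square$

We can now define the *clipped filter of order $n$* at time $i$. Let $k:=(i-n)^+$. We assume that either $i>n$ or $X_0$ is a known point $x_0$. In the latter case we put $Y_0:=x_0$.

(a) *Initialisation.* Put $v^{(k+1)}:=(f_{k+1}(Y_k),0,\dots,0)$.

(b) *Recursion.* For $j=k+1,\dots,i-1$, simulate $O_j$ from $Y_j$. Draw $2^{n^2}$ independent points from $\pi_j[v^{(j)},O_j]$ and apply $f_{j+1}$ to them. Let $v^{(j+1)}$ be the first $n$ cumulants of the resulting empirical measure.

(c) *Output.* Put $\hat\pi_i:=\pi_i[v^{(i)},O_i]$. For $x\in\mathbb R^d$, put $\hat p_i(x):=\gamma(x)\mathcal E_{v^{(i)}}(z^x)$, where $z^x$ is an independent Brownian bridge from $0$ to $x$.

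Let $p_i$ denote the density of $\mathcal L(X_i\mid Y_{1:i-1})$.

**Theorem 3.1.** *Assume that (A1)–(A3) hold, that $n$ is admissible, and that $i>n$ or $X_0$ is a known point. Then, with $k=(i-n)^+$,*

(i) *$\hat\pi_i$ is $\tau_i$-regular and $\mathrm E\|\hat\pi_i-\pi_i\|_{\rm TV}\le2^{-n/2}$;*

(ii) $\mathrm E\int|\hat p_i(x)-p_i(x)|\,\mathrm dx\le2^{-n/2}$;

(iii) $\mathrm E\|\mathcal L(X_i,Y_i\mid X_{0:k},Y_{1:i-1})-\mathcal L(X_i,Y_i\mid Y_{1:i-1})\|_{\rm TV}\le2^{-n/2}$.

*A draw from $\hat\pi_i$, or an evaluation of $\hat p_i$, uses only the observations $Y_{k:i}$ and costs at most $4^{n^2}$ operations and drift evaluations.*

*Proof.* Condition on $(X_{0:k},Y_{1:k})$. We introduce a reference system which generates its own data. It starts from $u^{(k+1)}:=(f_{k+1}(X_k),0,\dots,0)$, draws $Z^j$ from $G_j(u^{(j)})$, and sets $u^{(j+1)}:=T_j(u^{(j)},O_j)$. Let $\mathsf P_j$ and $\tilde{\mathsf P}_j$ be the laws of $(O_{k+1:j-1},Z^j)$ in the true and reference systems, respectively.

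The true dynamics define a Markov kernel which takes $\mathsf P_{j-1}$ to $\mathsf P_j$. Under $\tilde{\mathsf P}_{j-1}$, the endpoint of $Z^{j-1}$ has, given the first halves, the regular law $\pi_{j-1}[u^{(j-1)},O_{j-1}]$. By Lemma 3.2, the same kernel takes $\tilde{\mathsf P}_{j-1}$ to within $C\sqrt d\,2^{-n}$ of $\tilde{\mathsf P}_j$. Since $\mathsf P_{k+1}=\tilde{\mathsf P}_{k+1}$,

$$\|\mathsf P_i-\tilde{\mathsf P}_i\|_{\rm TV}\le Cn\sqrt d\,2^{-n}. \tag{3.6}$$

Next, run the clipped filter on the reference data. The Monte Carlo error in (b) is unchanged by a translation of the sampled law, so we may centre that law. By Lemma 3.1(ii) and (2.1), each empirical moment of order at most $n$ then has conditional $L^4$ error at most $(dn)^{Cn}2^{-n^2/2}$. The expansion of cumulants in moments and Hölder's inequality bound the conditional $L^2$ error in $v^{(j+1)}$ by an expression of the same form, which is at most $2^{-n}$. Thus, by Lemma 3.1(iii),

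$$\|v^{(j+1)}-u^{(j+1)}\|_2\le\tfrac14\|v^{(j)}-u^{(j)}\|_2+2^{-n}.$$

The initial difference is at most $\alpha\sigma\|V_k\|$ if $k>0$, and is zero if $k=0$. After averaging over $(X_{0:k},Y_{1:k})$, Lemma 3.1(i) shows that, in the reference system,

$$\mathrm E\|G_i(v^{(i)})-G_i(u^{(i)})\|_{\rm TV}\le C\sqrt d\,2^{-n}. \tag{3.7}$$

Consider the true joint law of $(O_{k+1:i-1},v^{(i)},Z^i)$. Replace the true system by the reference system. Then replace $G_i(u^{(i)})$ by $G_i(v^{(i)})$ in the last step. Then restore the true law of $O_{k+1:i-1}$. These changes are bounded by (3.6), (3.7), and (3.6), respectively. The auxiliary variables carry no information about the signal beyond the observations, so

$$\mathrm E\|G_i(v^{(i)})-\mathcal L(Z^i\mid X_{0:k},Y_{1:i-1})\|_{\rm TV}\le Cn\sqrt d\,2^{-n}\le\tfrac122^{-n/2}. \tag{3.8}$$

By convexity, (3.8) also holds with $X_{0:k}$ omitted. The two versions together give (iii).

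For (i), condition on the first half of the path. This at most doubles the mean total variation distance, and regularity is Lemma 3.1(ii). For (ii), note that $\mathcal L(Z^i\mid Y_{1:i-1})$ has density $p_i(z_1)/\gamma(z_1)$ with respect to Brownian motion, where $z_1$ is the endpoint.

Each step of (3.2) costs at most $(2d)^{Cn}$ operations, and there are at most $2nM2^{n^2}$ steps. The empirical cumulants cost at most $(dn)^{Cn}2^{n^2}$. This gives the stated cost. $\square$

## 4. Extending a sample by one observation

In this section $\ell$ is an admissible integer with $\ell\ge\log^2(2d)$. A nonnegative random variable is called *negligible* if its expectation is at most $e^{-c\ell}$, and *moderate* if its $L^p$ norms are at most $C_p(d\ell)^C$. Only finitely many such constants are used, and $C_0$ is chosen after them. By the Cauchy–Schwarz inequality, a variable that is both negligible and moderate remains negligible after multiplication by a moderate variable.

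Fix a window $J:=\{k+1,\dots,i\}$ such that

$$1\le i-k\le\ell,\qquad\text{and either $k\ge\ell$ or $X_0$ is deterministic.} \tag{4.1}$$

Let $Z:=Z^{i+1}$ and $t_*:=1/(1+\sigma_{i+1}^2)$. For $t\le t_*$, let $\mathcal G_t$ be generated by $Y_{1:i}$ and $(Z_s)_{s\le t}$. The law $\Pi_t:=\mathcal L(X_J\mid\mathcal G_t)$ has density proportional to

$$p_{k+1}(x_{k+1})\prod_{j=k+2}^i\gamma(x_j-f_j(x_{j-1}))\prod_{j\in J}\gamma\Big(\frac{Y_j-x_j}{\sigma_j}\Big)\;e^{Z_t\cdot f_{i+1}(x_i)-t\|f_{i+1}(x_i)\|^2/2}.$$

Let $s_*:=16d\ell^2$, and let $K_t$ be the lazy Metropolis kernel for $\Pi_t$. It stays put with probability $1/2$. Otherwise it proposes $x_j':=x_j+\sigma_js_*^{-1/2}N_j$, $j\in J$, with $N$ standard Gaussian, and accepts with probability $\min(1,\Pi_t(x')/\Pi_t(x))$.

The *extension* of a point $x_J$ is defined as follows.

(a) *Tempering.* Simulate $Z_t$ from $Y_{i+1}$ for $t=t_*/d,2t_*/d,\dots,t_*$. For each of these values in turn, apply $K_t$ a total of $d\ell^3$ times.

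(b) *New state.* Append $x_{i+1}\sim\mathcal N\big(t_*Y_{i+1}+(1-t_*)f_{i+1}(x_i),(1-t_*)I\big)$.

**Lemma 4.1.** *For $0<t\le t_*$, we have $\|\operatorname{Cov}(V_J\mid\mathcal G_t)\|_{\rm op}\le1+C\ell^{-1/2}+\zeta$ with $\zeta$ negligible.*

*Proof.* On replacing $f_{i+1}$ by $\sqrt tf_{i+1}$, we may identify $Z_t/\sqrt t$ with $X_{i+1}$. Let $\mathcal H_j$ be generated by $(Y_{1:j},X_{j+1})$. We must bound the covariance given $\mathcal H_i$. For $j\in J$, put

$$g_j(x):=\mathrm E[V_{k+1:j}\mid X_j=x,Y_{1:j}],\qquad\Sigma_j:=\operatorname{Cov}(f_{j+1}(X_j)\mid\mathcal H_j).$$

For a unit vector $\theta=(\theta_j)_{j\in J}$, let $\varphi_j:=\theta_{k+1:j}\cdot g_j$ and $w_j:=\operatorname{Var}(\varphi_j(X_j)\mid\mathcal H_j)$. Given the observations, the signal is a Markov chain. Revealing it backwards gives

$$\operatorname{Var}(\theta\cdot V_J\mid\mathcal H_i)=\sum_{j\in J}\mathrm E[w_j\mid\mathcal H_i]. \tag{4.2}$$

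Differentiating Bayes' formula gives

$$\nabla\varphi_j(X_j)=-\theta_j/\sigma_j+\operatorname{Cov}(\varphi_{j-1}(X_{j-1}),f_j(X_{j-1})\mid\mathcal H_{j-1}), \tag{4.3}$$

where terms with index $j-1=k$ are zero.

We wish to apply Lemma 2.2, given $Y_{1:j}$, with $\pi=\pi_j$ and with $\mu=\hat\pi_j$ the clipped filter of order $\ell$. By (4.1) and Theorem 3.1(i), $\Delta:=\|\pi_j-\hat\pi_j\|_{\rm TV}$ is negligible. We check the required moments. Let $V':=V_{k+1:j-1}$ and $\psi(x):=\|x-Y_j\|/\sigma_j$. By Jensen's inequality, conditioning on $X_j=x$ multiplies the law of the past given $Y_{1:j-1}$ by a density at most $\exp(\frac12\mathrm E[\|x-f_j(X_{j-1})\|^2\mid Y_{1:j-1}])$. Another application gives

$$\mathrm E[\|V'\|^2\mid X_j=x,Y_{1:j-1}]\le2\,\mathrm E[\|x-f_j(X_{j-1})\|^2\mid Y_{1:j-1}]+4\log\mathrm E[e^{\|V'\|^2/4}\mid Y_{1:j-1}].$$

The logarithm is moderate, because $\mathrm Ee^{\|V'\|^2/4}\le2^{d\ell/2}$. For $j>k+1$, we also have $\|f_j(X_{j-1})-f_j(Y_{j-1})\|\le\|V_{j-1}\|$, and $\|Y_j-f_j(Y_{j-1})\|$ is moderate. With (4.3), this shows that

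$$\|g_j(x)\|+\sigma_j\|\nabla g_j(x)\|_{\rm op}\le C\psi(x)^2+\Theta_j,$$

where $\Theta_j$ is a moderate function of $Y_{1:j}$. A bound of the same form holds for $f_{j+1}-f_{j+1}(Y_j)$.

The moments of $\psi$ under $\pi_j$ are moderate, since $\psi(X_j)=\|V_j\|$. If $\Delta\le1/2$, then $\hat\pi_j$ gives mass at least $1/4$ to $\{\psi^2\le4\pi_j(\psi^2)\}$. By (2.1), the moments of $\psi$ under $\hat\pi_j$ are then moderate as well. On the event $\{\Delta>1/2\}$, whose probability is negligible, we use the trivial choice $\zeta=\mathrm E[\|g(X_j)\|^2\mid\mathcal H_j]$ in (2.2).

Lemma 2.2, with $m=\ell$ and $\beta=\ell^{-1/2}/8$, now gives

$$w_j\le(1+C\ell^{-1/2})\sigma_j^2\,\mathrm E[\|\nabla\varphi_j(X_j)\|^2\mid\mathcal H_j]+\zeta_j,$$

with $\zeta_j$ negligible and independent of the choice of $\theta$. It also shows that the moderate variable $(\|\Sigma_j\|_{\rm op}-1)^+$ is negligible. By (4.3),

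$$\sigma_j^2\|\nabla\varphi_j(X_j)\|^2\le(1+\sigma_j)\big(\|\theta_j\|^2+\sigma_j\|\Sigma_{j-1}\|_{\rm op}w_{j-1}\big).$$

Here $\sigma_j\le1/\ell$, and $w_{j-1}$ is at most the moderate variable $\mathrm E[\|V'\|^2\mid\mathcal H_{j-1}]$. By the Markov property, $\bar w_j:=\mathrm E[w_j\mid\mathcal H_i]$ therefore satisfies

$$\bar w_j\le(1+C\ell^{-1/2})(\|\theta_j\|^2+\bar w_{j-1}/\ell)+\zeta_j',$$

with $\zeta_j'$ negligible and the same for all $\theta$. Sum over $j$ and use (4.2). $\square$

**Lemma 4.2.** *Let $0<t\le t_*$.*

(i) *If $X'$ is a proposal made from $X_J$, then $\mathrm P(\Pi_t(X')<\Pi_t(X_J)/6)$ is negligible.*

(ii) *There is a negligible $\zeta$ such that $\operatorname{Var}_{\Pi_t}(K_t^{d\ell^3}\varphi)\le\zeta$ for all measurable $\varphi$ with $|\varphi|\le1$.*

*Proof.* We keep the identification of $Z_t/\sqrt t$ with $X_{i+1}$. Given $X_k$, the proposal changes the logarithm of the joint density of $(X_J,Y_J,X_{i+1})$ by

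$$\sum_{j\in J}\Big(V_j\cdot e_j-\frac{\|e_j\|^2}2\Big)+\sum_{j=k+1}^{i+1}\Big(W_j\cdot e_j'-\frac{\|e_j'\|^2}2\Big).$$

Here $e_j:=s_*^{-1/2}N_j$ and $e_j':=f_j(X_{j-1}')-f_j(X_{j-1})-(X_j'-X_j)$, with $X_j':=X_j$ outside $J$. The vector $e_j'$ depends only on $N$ and $X_{j-1}$. Given $N$, the linear terms thus form a martingale with conditionally Gaussian increments, whose total variance is at most $2\|N\|^2/s_*$. Except with negligible probability, $\|N\|^2\le8d\ell$, and this variance is at most $1/\ell$. The density ratio is therefore at least $1/e$, except with negligible probability. The ratio $\Pi_t(X')/\Pi_t(X_J)$ is its conditional expectation given $X_J$, $N$, and $\mathcal G_t$. Since $1/(2e)>1/6$, Markov's inequality proves (i).

For (ii), let $U_s:=sV_J+B_s'$, where $B'$ is an independent Brownian motion. The variables

$$Y_j-\frac{\sigma_jU_{s,j}}{1+s}=X_j+\frac{\sigma_j(V_j-B_{s,j}')}{1+s},\qquad j\in J,$$

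are observations with noise levels $\sigma_j/\sqrt{1+s}$. The variable $U_s$ is independent of these observations, the earlier observations, and the signal. Lemma 4.1 applies to this more accurately observed model. With $b:=1+C\ell^{-1/2}$, it gives

$$\|\operatorname{Cov}(V_J\mid\mathcal G_t,U_s)\|_{\rm op}\le\frac b{1+s}+\zeta_s,$$

where $\zeta_s$ is negligible uniformly in $s$.

Let $y(s):=\mathrm E[\operatorname{Var}(\varphi(X_J)\mid\mathcal G_t,U_s)\mid\mathcal G_t]$. The martingale $\mathrm E[\varphi(X_J)\mid\mathcal G_t,U_s]$ has diffusion coefficient $\operatorname{Cov}(\varphi(X_J),V_J\mid\mathcal G_t,U_s)$. By the Cauchy–Schwarz inequality,

$$y'(s)\ge-\frac{b}{1+s}\,y(s)-\mathrm E[\zeta_s\mid\mathcal G_t].$$

Since $\ell\ge\log^2(2d)$, we have $(1+s_*)^b\le Cs_*$. Integration gives $y(0)\le Cs_*y(s_*)+\zeta'$, with $\zeta'$ negligible and the same for all $\varphi$.

The point $X_j':=Y_j-\sigma_jU_{s_*,j}/s_*$, $j\in J$, is a proposal from $X_J$, and is determined by $\mathcal G_t$ and $U_{s_*}$. Hence

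$$y(s_*)\le\mathrm E[(\varphi(X_J)-\varphi(X'))^2\mid\mathcal G_t]\le24\mathcal D(\varphi)+4\,\mathrm P(\Pi_t(X')<\Pi_t(X_J)/6\mid\mathcal G_t),$$

where $\mathcal D(\varphi):=\Pi_t(\varphi\,(1-K_t)\varphi)$. By (i), we obtain the weak Poincaré inequality

$$\operatorname{Var}_{\Pi_t}\varphi\le Cd\ell^2\,\mathcal D(\varphi)+\zeta'',\qquad|\varphi|\le1,$$

with $\zeta''$ negligible. Since $K_t$ is lazy and reversible, $\operatorname{Var}_{\Pi_t}(K_t\varphi)\le\operatorname{Var}_{\Pi_t}\varphi-\mathcal D(\varphi)$. Iterating $d\ell^3$ times gives (ii) with $\zeta=e^{-c\ell}+\zeta''$. $\square$

**Proposition 4.1.** *Under (4.1), let the extension be applied to a draw from $\mathcal L(X_J\mid Y_{1:i})$ that is conditionally independent of $Y_{i+1}$ given $Y_{1:i}$. The total variation distance between the conditional law of the result and $\mathcal L(X_{k+1:i+1}\mid Y_{1:i+1})$ is negligible.*

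*Proof.* Let $h:=t_*/d$, let $t$ be a tempering time, and put $\rho:=\mathrm d\Pi_{t-h}/\mathrm d\Pi_t$. Draw $X'$ from $\Pi_{t-h}$, conditionally independently of everything else. By Bayes' formula,

$$\rho(X')=\rho(X_J)\exp\big(e\cdot(B_t-B_{t-h})+h\|e\|^2/2\big),\qquad e:=f_{i+1}(X_i)-f_{i+1}(X_i').$$

We have $\mathrm E\rho(X_J)=1$. The exponential has expectation $\mathrm E\exp(h\|e\|^2)$. Both $(Y_i-X_i)/\sigma_i$ and $(Y_i-X_i')/\sigma_i$ are standard Gaussian, so this is at most $\mathrm E\exp(4\alpha^2\sigma^2\|V_i\|^2/d)\le2$. Thus $\mathrm E\sqrt{\rho(X')}\le2$, and

$$\mathrm E\,\Pi_{t-h}(\rho>A)\le2A^{-1/2},\qquad A>0. \tag{4.4}$$

By Lemma 4.2(ii),

$$\|\Pi_{t-h}K_t^{d\ell^3}-\Pi_t\|_{\rm TV}\le\Pi_{t-h}(\rho>A)+A\sqrt\zeta.$$

This is negligible for $A=(\mathrm E\zeta)^{-1/4}$. The errors of the $d$ stages add. Finally, $\Pi_{t_*}=\mathcal L(X_J\mid Y_{1:i+1})$, and step (b) draws $X_{i+1}$ from its exact conditional law. $\square$

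## 5. Uniform approximation at polynomial cost

The *state* of our algorithm at time $i$ is a sample of $X_{(i+1-\ell)^+:i}$. Its *error* is the expected total variation distance between its conditional law given $Y_{1:i}$ and the true one. Equivalently, it is the distance between the two joint laws with $Y_{1:i}$.

A *tracking step* from time $i$ to $i+1$ puts $k:=(i+1-\ell)^+$ and holds $x_k$ fixed. It applies the extension to $x_{k+1:i}$ in the model started at time $k$ from $x_k$, and discards the coordinate that is no longer needed. In that model $p_{k+1}=\gamma(\cdot-f_{k+1}(x_k))$ is explicit. For $i=0$, only step (b) of the extension is performed. A tracking step uses $O(d^2\ell^4)$ drift evaluations and $O(d^3\ell^4)$ other operations.

**Lemma 5.1.** *Let $\ell$ be as in Section 4. If $i\ge\ell$ or $X_0$ is a known point, a tracking step increases the error by at most $e^{-c\ell}$.*

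*Proof.* The step, together with the draw of $Y_{i+1}$ from $\mathcal L(Y_{i+1}\mid Y_{1:i})$, is a Markov kernel on the pair formed by the state and the observations. It therefore suffices to consider a state $\hat X_{k:i}$ with zero error. By Theorem 3.1(iii), of order $\ell$ at time $i+1$, the law of $(\hat X_k,Y_{1:i+1})$ is within $2^{-\ell/2}$ of that of $(X_k,Y_{1:i+1})$. Given these variables, $\hat X_{k+1:i}$ has the law $\mathcal L(X_{k+1:i}\mid X_k=\hat X_k,Y_{k+1:i})$. Apply Proposition 4.1 to the model started from $X_k$. Its bound does not depend on the starting point. $\square$

Now let $\ell:=C_1n^2$, where the absolute integer $C_1$ is so large that all the bounds $e^{-c\ell}$ used here are at most $6^{-n^2}$. A *restart* constructs a state at time $i\ge2\ell$ without using any earlier state. Put $k:=i-\ell$. Draw $x_{k+1}$ from the clipped filter of order $n$ at time $k+1$, and apply the extension $\ell-1$ times with this fixed $k$. In each Metropolis ratio, replace the values of $p_{k+1}$ by freshly computed values of $\hat p_{k+1}$.

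**Lemma 5.2.** *If $n$ and $\ell=C_1n^2$ are admissible, a restart has error at most $Cd^2\ell^42^{-n/6}$ and cost at most $Cd^3\ell^54^{n^2}$.*

*Proof.* Consider the ideal run, which starts from $\pi_{k+1}$ and uses $p_{k+1}$. Its error is negligible by Proposition 4.1. Couple the two runs by using the same bridges, proposals, and uniform variables. By Theorem 3.1(i), the initial points can be chosen to differ with probability at most $2^{-n/2}$.

Define

$$\eta(x):=\mathrm E\big[\min(1,|\hat p_{k+1}(x)/p_{k+1}(x)-1|)\mid Y_{1:k}\big].$$

Then $\mathrm E\eta(X_{k+1})\le2^{-n/2}$ by Theorem 3.1(ii). The map $y\mapsto\min(1,e^y)$ is 1-Lipschitz, and $\min(1,|\log r|)\le2\min(1,|r-1|)$. Hence the two decisions on a move from $x$ to $x'$ differ with probability at most $2\eta(x_{k+1})+2\eta(x_{k+1}')$.

Suppose first that $x$ has law $\Pi_t$. By the symmetry of the proposal, the law of $x'$ restricted to the event $\{\Pi_t(x')\ge\Pi_t(x)/6\}$ is at most $6\Pi_t$. By Lemma 4.2(i), the mean probability of a disagreement is then at most $C2^{-n/2}$.

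By (4.4) and the proof of Proposition 4.1, the conditional law of the ideal run at any step of stage $t$ is at most $A\Pi_t$ plus a measure of expected mass at most $2A^{-1/2}+e^{-c\ell}$. With $A=2^{n/3}$, each step causes the first disagreement with probability at most $C2^{-n/6}$. There are at most $d^2\ell^4$ steps, which gives the error bound. The cost follows from Theorem 3.1. $\square$

A restart is expensive, but tracking remains accurate for much longer than a restart takes. We can therefore prepare restarts in the background, as in the global rebuilding of data structures [16].

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Assume that (A1)–(A3) hold, let $0<\delta\le1/2$ and $L:=\log(2d/\delta)$, and suppose that*

$$\alpha\sigma\le cL^{-2}.$$

*Then there is a filter approximation which uses at most $Cd^2L^8$ drift evaluations and $Cd^3L^8$ other operations in every time step, stores at most $\exp(CL^2)$ numbers, and satisfies*

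$$\sup_{i>i_0}\mathrm E\|\mathcal L(\hat X_i\mid Y_{1:i})-\pi_i\|_{\rm TV}\le\delta.$$

*If $X_0$ is a known point, then $i_0=0$. For an arbitrary initial distribution, which the algorithm need not know, $i_0\le\exp(CL^2)$.*

*Proof.* Let $n:=\lceil C_2L\rceil$, $\ell:=C_1n^2$, and $\Lambda:=5^{n^2}$. Choose $C_2$ large and then $c$ small. Then $n$ and $\ell$ are admissible, $\Lambda\ge2\ell$, and a restart costs at most $\Lambda$ operations.

For each $q\ge1$, we run a process that passes through three periods.

(a) During $(q\Lambda,(q+1)\Lambda]$, it computes a restart for time $q\Lambda$, performing one operation per time step.

(b) During $((q+1)\Lambda,(q+2)\Lambda]$, it performs two tracking steps per time step. At time $(q+1)\Lambda+s$ it has reached the index $q\Lambda+2s$. Thus it never needs a future observation, and it has caught up by the end of the period.

(c) During $((q+2)\Lambda,(q+3)\Lambda]$, it performs one tracking step per time step and returns the last coordinate of its state as $\hat X_i$. It is then discarded.

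These processes supply $\hat X_i$ for all $i>3\Lambda$. If $X_0$ is a known point, one further process starts from it and supplies $\hat X_i$ for $i\le3\Lambda$ by tracking alone.

Each output results from at most one restart and at most $3\Lambda$ tracking steps. By Lemmas 5.1 and 5.2, its error is at most

$$Cd^2\ell^42^{-n/6}+3\cdot5^{n^2}6^{-n^2}\le\delta$$

when $C_2$ is large. Each time step contains at most three tracking steps and one operation of a restart, and $\ell=O(L^2)$. The memory consists of the workspace of the active processes and the last $3\Lambda$ observations. $\square$

The following corollary restates the result in the error criterion of [10, Theorem 4.1].

**Corollary 5.1.** *Under the conditions of Theorem 5.1, let $\pi_i^N$ be the empirical measure of the outputs of $N$ copies of the algorithm with independent auxiliary random numbers. Then*

$$\sup_{i>i_0}\mathrm E\Big[\sup_{\|\varphi\|_\infty\le1}\mathrm E\big[|\pi_i^N\varphi-\pi_i\varphi|\bigm|Y_{1:i}\big]\Big]\le2\delta+N^{-1/2}.$$

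*Proof.* Given $Y_{1:i}$, the standard deviation of $\pi_i^N\varphi$ is at most $N^{-1/2}$, and its bias is at most $2\|\mathcal L(\hat X_i\mid Y_{1:i})-\pi_i\|_{\rm TV}$. $\square$

## 6. Discussion

Theorem 5.1 does not contain the theorems of [10], which allow non-Gaussian noise, nonlinear observation functions, and bounded discontinuous perturbations of the drift. Moreover, for a fixed model, it reaches only accuracies $\delta\ge2d\exp(-c/\sqrt{\alpha\sigma})$. It concerns the dependence on the dimension: for fixed $\alpha$, any inverse polynomial accuracy can be maintained indefinitely, in polynomial time per observation, at a noise level of order $(\log d)^{-2}$.

We have not proved a lower bound, and we do not claim that the powers of the logarithms are optimal. The constants are large, and the algorithm is not proposed for practical use. Its memory, and its initial delay when $X_0$ is unknown, are quasi-polynomial, because the clipped filter stores tensors of order proportional to $L$. Whether these two quantities can also be made polynomial is left open.
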